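# Blind Deconvolution on Graphs at an Additive Rate: Stable Recovery of Spectrally Flat Signals from Randomly Resampled Frequencies

Claude

*Autonomous unpublished manuscript*

***Abstract*—A polynomial graph filter with $L$ unknown coefficients $h$ acts on an unknown $S$-sparse signal $x$ on $N$ nodes. One output is observed, with noise of norm at most $\eta$. In the usual model, the rows of the graph Fourier matrix are drawn at random with replacement, and existing guarantees for recovering $xh^\top$ need $N$ to exceed the product $LS$. We show that a short sequence of convex programs succeeds in this model once $N\gtrsim L\ln^2N+S\ln^3N$, up to factors measuring the coherence of the graph and the spectral flatness of $x$ and $h$. The algorithm is given upper bounds on the flatness. Its error is at most an absolute constant times $\eta$, for every noise vector below a threshold set by the flatness of the filter. For filters with nonnegative frequency response, an analogous result holds when the rows are drawn without replacement. For noiseless data drawn with replacement, flatness is unnecessary: every nonzero filter is recovered if $x$ has at least a constant times $L$ nonzero graph Fourier coefficients and $N\gtrsim S\ln^2N$, up to coherence.**

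Keywords: graph deconvolution, graph signal processing, sparsity, cross relations, sample complexity

## I. Introduction

Measurements on a network are often the trace of a process that began at a few nodes and spread along the edges, as with an infection or a rumor. Graph signal processing models the spreading by a *graph filter*, a polynomial with $L$ coefficients $h$ in a *graph-shift operator*. *Blind deconvolution* asks for both the filter and the $S$-sparse input $x$, given the $N$ entries of one output.

Although there are only about $L+S$ unknown values, the available theory pays for their product. Following the lifting method of [4] and the SparseLift program of [3], Segarra et al. [2] recover $xh^\top$ by $l_1$ minimization. They draw the rows of the graph Fourier matrix at random with replacement and need $N\gtrsim LS\ln^2N$. Du [1] treats noise of norm $\eta$ in the same model and states an error bound of order $\sqrt{N\ln N}\,\eta$, under a condition that forces $N\gtrsim (LS)^2\ln N$. For the ordinary Fourier matrix, Xie, Wakin and Tang [5] obtain an error of order $\sqrt{S\ln N}\,\eta$ when $N\gtrsim LS\ln^2N$. Ye and Mateos [6] work on a fixed graph, but with many outputs.

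Additive rates are known in other models. They hold when the input lies in a known Gaussian subspace [7], [8]. They also hold for vectors that are sparse in Gaussian dictionaries and have dominant entries [9], or produce signals of known signs [10]. We are not aware of such a result for an efficient method in the model of [1], [2], where the support is unknown and neither basis is Gaussian.

We prove one here. For spectrally flat pairs, Theorem 2 replaces the product by the sum, makes the error bound dimension-free, and drops the partition assumption of [1]. A different estimator is unavoidable, since SparseLift cannot recover a matrix with more than $2N$ nonzero entries. Our starting point is that two observations sharing a Fourier row give a linear equation for $h$ that does not involve $x$. These equations yield a rough filter estimate, the *anchor*, which we refine by linearized $l_1$ programs. Only the anchor uses repeated rows, and Theorem 3 dispenses with them for nonnegative frequency responses. Theorem 4 treats noiseless data without flatness assumptions.

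Several tools come from earlier work. Eliminating a common input is the cross-relation method of multichannel identification [11], [12]. Flatness constraints are used in [7], [9], and our constraint set around the anchor has the same form as the one in [8]. The level-set argument of Lemma 1 follows the approach to restricted isometries in [13], [14]. The main new steps are a spectral gap for the cross relations of a single output, and a local isometry for sparse flat pairs at the additive rate.

Section II describes the model and the estimators. Section III states the results and the tools, Section IV contains the proofs, and Section V concludes.

## II. Problem Formulation

### A. Notation

We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_0$ counts nonzero entries, and $|y|$ is the entrywise modulus. Vectors may be complex. The letters $C,c$ denote positive absolute constants that may change from line to line. We assume $N\ge3$, so our conditions on the sample size force $N$ to exceed any prescribed constant.

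### B. The Graph Model

Let $\mathbf S=V\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)V^H$ be a normal graph-shift operator with distinct eigenvalues, and let $L,S\le N$. Put $U=\sqrt N V^H$. Let the columns of $P\in\mathbb C^{N\times L}$ be an orthonormal basis of the range of the Vandermonde matrix $(\lambda_i^{l-1})$. Thus
$$U^HU=NI_N,\qquad P^HP=I_L .$$
The rows of $U$ and $P$ are $u_t^\top$ and $\psi_i^\top$. We describe the filter by its coordinates $h\in\mathbb C^L$ in this basis, which are denoted $\mathbf h'$ in [1]. The frequency response is $g=Ph$, and the spectrum of the input is $\xi=Ux$.

Given known *labels* $t_1,\dots,t_N\in[N]$, define $\mathcal M(Z)=(u_{t_i}^\top Z\psi_i)_{i=1}^N$. The observation in the frequency domain is
$$y=y_0+w,\qquad y_0=\mathcal M(xh^\top)=(g_i\,\xi_{t_i})_{i=1}^N,\qquad \|w\|\le\eta. \tag{1}$$

The *coherences* of the graph are
$$\mu_U=\max_{t,j}|U_{tj}|^2,\qquad \mu_P=\frac NL\max_i\|\psi_i\|^2 .$$
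*Flatness bounds* are any numbers $\mu_x,\mu_h$ such that
$$\|Ux\|_\infty^2\le\mu_x\|x\|^2,\qquad N\|Ph\|_\infty^2\le\mu_h\|h\|^2. \tag{2}$$
All four numbers are at least 1. For the directed cycle, $\mu_U=\mu_P=1$.

### C. Optimization Problem without Noise

*1) Lifting:* The estimator of [1], [2], [3] is SparseLift, with $\eta=0$ for exact data:
$$\min_Z\ \|Z\|_1\quad\text{s.t.}\quad\|y-\mathcal M(Z)\|\le\eta. \tag{P.1}$$

*2) Cross Relations:* Let $\mathcal J$ be the set of pairs $(j,i)$, $j<i$, that are consecutive occurrences of one label. That is, $t_j=t_i$ and $t_k\ne t_i$ for $j<k<i$. Each index belongs to at most two pairs. For $z\in\mathbb C^N$, let $Q(z)$ be the matrix with rows
$$z_i\psi_j^\top-z_j\psi_i^\top,\qquad (j,i)\in\mathcal J .$$
It is linear in $z$, and (1) gives $Q(y_0)h=0$. For exact data we choose a unit vector $v\in\ker Q(y)$, solve
$$\min_{x'}\ \|x'\|_1\quad\text{s.t.}\quad\mathcal M(x'v^\top)=y, \tag{P.2}$$
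and return $x'v^\top$.

### D. Optimization Problem with Noise

Fix $\delta=2^{-15}$, $s=\delta/56$ and $c_0=s/600$. These constants have not been optimized. **Algorithm A** receives $y$, a noise bound $\eta>0$ and flatness bounds $\mu_x,\mu_h$.

*1) Noise Test:* Put $\nu=\mu_h$. If $\sqrt\nu\,\eta>c_0\|y\|$, return $\hat Z=0$.

*2) Anchor:* Let $v$ be a unit leading eigenvector of a solution $\hat H$ of the semidefinite program
$$\min_{H\succeq0}\ \mathrm{tr}\big(Q(y)HQ(y)^H\big)\quad\text{s.t.}\quad \mathrm{tr}\,H=1,\quad \psi_i^\top H\bar\psi_i\le\frac{\mu_h}N\ \ (i\in[N]). \tag{P.3}$$

*3) Refinement:* Put $R=9\|y\|$, $r_k=2^{-k}$ and
$$\mathcal X=\{x':\|Ux'\|_\infty\le R\sqrt{\mu_x}\},$$
$$\mathcal H=\{h':v^Hh'=1,\ \|h'-v\|\le s,\ \|Ph'\|_\infty\le\sqrt{2\mu_h/N}\}.$$
Start from $x_0=0$ and any $h_0\in\mathcal H$. While $\delta Rr_k\ge\eta$, let $(x_{k+1},h_{k+1})$ solve
$$\begin{aligned}\min_{x'\in\mathcal X,\ h'\in\mathcal H}\quad&\|x'\|_1\\ \text{s.t.}\quad&\|x'-x_k\|\le Rr_k,\qquad\|h'-h_k\|\le r_k,\\ &\big\|y-\mathcal M\big(x'h_k^\top+x_k(h'-h_k)^\top\big)\big\|\le\eta+\delta Rr_k .\end{aligned}\tag{P.4}$$
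At the first $k$ with $\delta Rr_k<\eta$, return $\hat Z=x_kh_k^\top$. If a constraint set is empty, return $0$.

**Algorithm A⁺** is the same, except that $\nu=\mu_x$ and $v$ is a unit vector in the direction of $P^H|y|$.

Problem (P.4) is a second-order cone program, and it is solved at most $\log_2(\|y\|/\eta)$ times. All programs have size polynomial in $N$. As in [1], [2], we analyze exact minimizers.

## III. Main Results

### A. Preliminary Definitions

*Assumption 1:* The operator $\mathbf S$ is normal with distinct eigenvalues. The filter $h\ne0$ and the $S$-sparse input $x\neq0$ do not depend on the labels.

*Assumption 2:* The labels are independent and uniform on $[N]$.

*Assumption 2′:* The labels form a uniformly random permutation of $[N]$.

Assumptions 1 and 2 are the model of [1], [2]. Under Assumption 2′, $y_0$ is the spectrum of the filter output for the normal operator obtained by randomly reassigning the eigenvalues of $\mathbf S$ to its eigenvectors.

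Some randomization or further hypothesis is necessary. On the directed cycle with $t_i=i$, the input $x$ with filter $\mathbf S$ and the input $\mathbf Sx$ with filter $I$ give the same output. These pairs are equally sparse and equally flat.

We abbreviate
$$\rho=\max_i\|\psi_i\|^2=\frac{\mu_PL}N,\qquad \Delta^2=\frac{\mu_x\mu_PL\ln^2N+\mu_h\mu_US\ln^3N}{N}.$$

### B. Theorems and Corollary

For comparison we recall the main theorem of [1], with its error constant simplified. Here $\rho_U(S)\geq S$ is the largest squared norm of $S$ entries in a row of $U$, and $\phi(u)=(1+u)\ln(1+u)-u$.

**Theorem 1** ([1, Theorem 2]): *Let Assumptions 1 and 2 hold. Suppose that the rows of $P$ can be divided into $p\gtrsim\ln N$ equal blocks whose Gram matrices are within $1/(4p)$ of $I_L/p$. Then the solution of (P.1) has error at most $C(\sqrt{N\ln N}+\sqrt{LS\ln N})\eta$ with probability at least $1-\alpha$, where*
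$$\alpha=8pL^2S^2\exp\Big(-\frac{5\,\phi\big(1/(5\sqrt{LS})\big)}{4p\,\rho\,\rho_U(S)}\Big).$$

Since $\phi(u)\le u^2/2$ and $\rho\ge L/N$, the requirement $\alpha\le1$ forces $N\ge40pL^2S^2$. Our main result is the following.

**Theorem 2:** *Let Assumptions 1 and 2 and the flatness bounds (2) hold, and suppose that*
$$N\ge C\big[\mu_x\mu_P(\mu_h+\ln N)\,L\ln N+\mu_h\mu_U\,S\ln^3N\big]. \tag{3}$$
*With probability at least $1-N^{-5}$, simultaneously for all $\eta>0$ and all $w$ with $\|w\|\le\eta$, the output of Algorithm A satisfies*
$$\|\hat Z-xh^\top\|_F\le\begin{cases}C\eta,&\text{if }\ \eta\le c\,\|xh^\top\|_F/\sqrt{\nu},\\ C\sqrt{\nu}\,\eta,&\text{in every case,}\end{cases}\tag{4}$$
*where $\nu=\mu_h$.*

The noise may therefore be chosen after the labels are seen. When coherence and flatness are bounded, (3) reads $N\gtrsim L\ln^2N+S\ln^3N$. Both $L$ and $S$ can then be within logarithmic factors of $N$ at the same time.

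**Theorem 3:** *Let Assumption 1, the flatness bounds (2), and either Assumption 2 or 2′ hold. Suppose that $Ph$ has nonnegative entries and that*
$$N\ge C\big[\mu_x\mu_PL\ln^2N+\mu_h\mu_US\ln^3N\big]. \tag{5}$$
*Then the conclusion of Theorem 2 holds for Algorithm A⁺, with $\nu=\mu_x$.*

**Theorem 4:** *Let Assumptions 1 and 2 hold with $w=0$, and suppose that*
$$\|Ux\|_0\ge128L,\qquad N\ge C\mu_US\ln^2N. \tag{6}$$
*With probability at least $1-N^{-5}$, the kernel of $Q(y)$ is spanned by $h$, and (P.2) returns $xh^\top$ exactly.*

Theorem 4 involves neither $\mu_P$ nor flatness. Since $N\|x\|^2=\|Ux\|^2$ and $\|Ux\|_\infty^2\le\mu_US\|x\|^2$, we always have
$$\|Ux\|_0\ge N/(\mu_US). \tag{7}$$
The condition in [2] forces $N\gtrsim\mu_ULS\ln^2N$, so it implies (6) up to an absolute constant.

Flatness is typical in the following sense.

**Corollary 1:** *Let Assumptions 1 and 2 hold. Let $x$ have any fixed support and magnitudes, with independent uniform signs, and let $h$ be standard Gaussian in $\mathbb R^L$. Run Algorithm A with $\mu_x=C\mu_U\ln N$ and $\mu_h=C\mu_P\ln N$. If*
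$$N\ge C'\mu_U\mu_P(\mu_PL+S)\ln^4N$$
*for a suitable absolute constant $C'$, then (4) holds with probability at least $1-2N^{-5}$.*

The next statement records two limits that apply to all estimators, and describes what SparseLift itself can do.

**Proposition 1:** *Let Assumptions 1 and 2 hold, and write $Z=xh^\top$.*

*(a) If $\|Ux\|_0\le L/2$, then with probability at least $1/2$, the vectors $y_0$ and $x$ together do not determine $h$.*

*(b) On the event in the proof of Theorem 2, some observation is compatible at noise level $\eta$ with both $Z$ and a positive multiple $Z'$ of $Z$, where $\|Z'-Z\|_F\ge\eta/8$.*

*(c) If $\|Z\|_0>2N$ and $\eta=0$, then $Z$ is never the unique solution of (P.1).*

*(d) Put $\mu_0=N\mu_U\|P\|_\infty^2$. If $N\ge C\mu_0LS\ln^3N$, then with probability at least $1-N^{-10}$, every solution of (P.1) has error at most $28\eta$.*

By (a) and (b), the first condition in (6) and the first bound in (4) are sharp up to constants. By (c), no analysis of (P.1) can give an additive rate. Part (d) is a routine restricted-isometry statement. We include it because, for pairs that are far from flat, (3) can be as demanding as a product condition, or more so.

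*Remark:* The proof of Theorem 2 uses only $U^HU=NI_N$ and $P^HP=I_L$. Padding $P$ with zero rows therefore covers the random Fourier model of [3] with $m\le N$ observations. If coherence and flatness are bounded relative to the $m$ observed rows, then $\mu_P$ and $\mu_h$ are of order $N/m$. Condition (3) becomes $m\gtrsim\sqrt{NL\ln N}+L\ln^2N+S\ln^3N$, and (4) holds with $\nu$ of order $N/m$.

### C. Main Ingredients

*1) Bernstein Inequality:* Applying the matrix Bernstein inequality to Hermitian dilations gives the next bound. See [15, Theorem 6.1] for independent labels and [16, Corollary 10.3] for permutations.

**Proposition 2:** *Let $z_{it}\in\mathbb C^d$, $i,t\in[N]$, satisfy $\sum_tz_{it}=0$ for each $i$, $\|z_{it}\|\le B$, and $N^{-1}\sum_{i,t}\|z_{it}\|^2\le\sigma^2$. Under Assumption 2 or 2′, for $\theta>0$,*
$$\mathbb P\Big(\Big\|\sum_iz_{it_i}\Big\|\ge\theta\Big)\le(d+1)\exp\Big(-\frac{\theta^2}{12\sigma^2+6B\theta}\Big).$$

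*2) Chernoff Bounds under Dependence:* Part (a) is a case of [17, Theorem 3.1]. Part (b) follows from the negative association of occupancy indicators [18].

**Proposition 3:** *(a) Let $X_k$ be a finite adapted sequence of $d\times d$ matrices with $0\preceq X_k\preceq BI$. For $\theta>0$,*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_kX_k\Big)\le\frac\theta2\ \text{ and }\ \sum_k\mathbb E_{k-1}X_k\succeq\theta I\Big)\le d\,e^{-\theta/(8B)}.$$
*(b) Throw balls independently into bins with weights in $[0,B]$. If $W$ is the total weight of the empty bins, or that of the occupied bins, then $\mathbb P(W\le\mathbb EW/2)\le e^{-\mathbb EW/(8B)}$.*

*3) Covering Numbers:* These are the dual Sudakov inequality [19] and Maurey's bound [20], [21, Chapter 12].

**Proposition 4:** *Let $A$ be a complex matrix with rows $a_i^\top$ and with at most $N^2$ rows and $N^2$ columns. For each $\tau>0$, the sets $\{Az:\|z\|\le1\}$ and $\{Az:\|z\|_1\le1\}$ can be covered, respectively, by at most*
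$$\exp\big(C\tau^{-2}\max_i\|a_i\|^2\ln N\big)\quad\text{and}\quad\exp\big(C\tau^{-2}\|A\|_\infty^2\ln^2N\big)$$
*sup-norm balls of radius $\tau$.*

*4) Sparse Recovery with a Known Filter:*

**Proposition 5** ([21, Theorem 12.20]): *Fix an $S$-sparse $x$, and let $A$ consist of $m\ge C\mu_US\ln N\ln(1/\varepsilon)$ independent uniform rows of $U$, where $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$, $x$ is the unique minimizer of $\|z\|_1$ subject to $Az=Ax$.*

## IV. Proof of the Main Results

The data depend on $(x,h)$ only through $xh^\top$, and multiplying $(y,\eta)$ by a positive number multiplies the output by that number. We therefore assume $\|x\|=\|h\|=1$. Then $\|g\|=1$ and $\|\xi\|^2=N$.

### A. Technical Lemma

For $F:[N]^2\to\mathbb C$, define a sampled and an averaged norm by
$$\|F\|_{\rm s}^2=\sum_i|F(i,t_i)|^2,\qquad\|F\|_{\rm a}^2=\frac1N\sum_{i,t}|F(i,t)|^2 .$$
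For $F_Z(i,t)=u_t^\top Z\psi_i$ we have $\|F_Z\|_{\rm s}=\|\mathcal M(Z)\|$ and $\|F_Z\|_{\rm a}=\|Z\|_F$.

**Lemma 1:** *Let $\mathcal F$ be a fixed class of functions and let $\Gamma>0$. Suppose that $\|F\|_\infty^2\le\Gamma/\ln N$ on $\mathcal F$. Suppose also that, for each $\tau>0$, at most $e^{\Gamma/\tau^2}$ sup-norm balls of radius $\tau$ cover $\mathcal F$. Under Assumption 2 or 2′, with probability at least $1-N^{-10}$, every $F\in\mathcal F$ satisfies*
$$\|F\|_{\rm s}\le7\|F\|_{\rm a}+C\sqrt{\Gamma\ln N},\qquad\|F\|_{\rm a}\le7\|F\|_{\rm s}+C\sqrt{\Gamma\ln N}.$$

*Proof:* For $A\subset[N]^2$, put $m(A)=|A|/N$ and $\hat m(A)=\#\{i:(i,t_i)\in A\}$. Both measures have total mass $N$. Apply Proposition 2 to the indicator of $A$, centered in $t$ for each $i$, with $B=1$, $\sigma^2=m(A)$ and $\theta=m(A)/2+30u$. The exponent is at least $\theta/30\ge u$. So, except with probability $2e^{-u}$,
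$$\hat m(A)\le2m(A)+60u,\qquad m(A)\le2\hat m(A)+60u. \tag{8}$$

Let $\tau_k=2^{-k}\sqrt{\Gamma/\ln N}$ for $1\le k\le K=\lceil\log_2N\rceil$. For each $k$, cover $\mathcal F$ by at most $e^{16\Gamma/\tau_k^2}$ balls of radius $\tau_k/4$. For each center $G$, apply (8) to $A_G=\{|G|\ge3\tau_k/4\}$ with $u=24\Gamma/\tau_k^2$. The total failure probability is at most $\sum_k2N^{-8\cdot4^k}\le N^{-10}$.

If $\|F-G\|_\infty\le\tau_k/4$, then
$$\{|F|\ge\tau_k\}\subset A_G\subset\{|F|\ge\tau_k/2\}.$$
Also, for $0\le z\le2\tau_1$,
$$z^2\le\tau_K^2+4\sum_k\tau_k^2\,\mathbf 1[z\ge\tau_k],\qquad\sum_k\tau_k^2\,\mathbf 1[z\ge\tau_k/2]\le\tfrac{16}3z^2 .$$
Let $(m_1,m_2)$ be either ordering of $(m,\hat m)$. Combining these facts,
$$\begin{aligned}\int|F|^2dm_1&\le N\tau_K^2+4\sum_k\tau_k^2\,m_1(|F|\ge\tau_k)\\&\le\Gamma+8\sum_k\tau_k^2\,m_2(|F|\ge\tau_k/2)+5760K\Gamma\\&\le49\int|F|^2dm_2+C\Gamma\ln N .\end{aligned}$$
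Taking square roots finishes the proof. ∎

### B. Local Isometry Property

Let $\mathcal K=\{b\in\mathbb C^N:\|b\|_1\le2\sqrt S\|b\|\}$. If $z$ is $S$-sparse and $\|z'\|_1\le\|z\|_1$, then $z'-z\in\mathcal K$. Indeed, the $l_1$ norm of $z'-z$ off the support of $z$ is at most its $l_1$ norm on that support.

**Lemma 2:** *There is an absolute constant $C_1\geq1$ such that, under Assumption 2 or 2′, the following holds with probability at least $1-N^{-8}$. For all $b\in\mathcal K$ and $a\in\mathbb C^L$, with $r=\max\{\|a\|,\|b\|\}$:*

*(a) The matrix $T=bh^\top+xa^\top$ satisfies*
$$\|T\|_F\le7\|\mathcal M(T)\|+C_1\Delta r,\qquad\|\mathcal M(T)\|\le7\|T\|_F+C_1\Delta r .$$

*(b) If $r\le256$, $\|Ub\|_\infty\le100\sqrt{\mu_x}$ and $\|Pa\|_\infty\le3\sqrt{\mu_h/N}$, then*
$$\|\mathcal M(ba^\top)\|\le7\|a\|\|b\|+C_1\Delta r .$$

*Proof:* Fix a scale $q>0$ and consider the pairs with $r\le q$, so that $\|b\|_1\le2\sqrt Sq$. Write $\alpha=Pa$ and $\beta=Ub$. By Proposition 4, for each $\tau>0$ there is a fixed list of pairs $(\alpha',\beta')$ such that every $(\alpha,\beta)$ has an entry with
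$$\|\alpha-\alpha'\|_\infty\le\frac{\tau}{200\sqrt{\mu_x}},\qquad\|\beta-\beta'\|_\infty\le\frac{\tau}{6\sqrt{\mu_h/N}}. \tag{9}$$
The logarithm of the length of the list is at most
$$\frac{Cq^2}{\tau^2}\Big(\mu_x\rho\ln N+\frac{\mu_h\mu_US}N\ln^2N\Big)=\frac{\Gamma_q}{\tau^2},\qquad\Gamma_q=\frac{Cq^2\Delta^2}{\ln N}.$$
Moreover, $\|\alpha\|_\infty\le\sqrt\rho\,q$ and $\|\beta\|_\infty\le2\sqrt{\mu_US}\,q$.

For (a), by homogeneity it suffices to treat $r=q=1$. We have $F_T(i,t)=g_i\beta_t+\alpha_i\xi_t$. By (2) and (9), this is within $\tau$ of $g_i\beta'_t+\alpha'_i\xi_t$. Its squared modulus is at most $8\Delta^2/\ln^2N\le\Gamma_1/\ln N$. Lemma 1 with $\Gamma=\Gamma_1$ gives (a).

For (b), the function is $\alpha_i\beta_t$. Project each $\alpha_i'$ onto the disc of radius $3\sqrt{\mu_h/N}$. This preserves (9), since the disc contains $\alpha_i$. Then
$$|\alpha_i\beta_t-\alpha'_i\beta'_t|\le|\beta_t||\alpha_i-\alpha_i'|+|\alpha'_i||\beta_t-\beta'_t|\le\tau .$$
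Also $|\alpha_i\beta_t|^2\le10^4\mu_x\rho q^2\le\Gamma_q/\ln N$, if the constant in $\Gamma_q$ is large enough. Lemma 1 gives $\|\mathcal M(ba^\top)\|\le7\|a\|\|b\|+C\Delta q$.

Apply this to every power of two $q\in[1/N,256]$. If $r\ge1/N$, choosing $q\in[r,2r)$ proves (b). If $r<1/N$, then since $\Delta\ge N^{-1/2}$,
$$\|\mathcal M(ba^\top)\|\le\|Ub\|_\infty\|a\|\le\sqrt Nr^2\le\Delta r .$$
Lemma 1 was used at most $10+\log_2N$ times, which gives the stated probability. ∎

### C. Construction of the Anchor

Call a unit vector $v$ a *good anchor* if $1-|v^Hh|^2\le s^2/4$.

**Lemma 3:** *Under Assumption 2, with probability at least $1-3L\exp(-1/(512\mu_x\mu_h\rho))$,*
$$Q(y_0)^HQ(y_0)\succeq\frac1{32N}(I-hh^H). \tag{10}$$

*Proof:* For $j<i$, let $d_{ij}=g_i\psi_j-g_j\psi_i$, $D_{ij}=\bar d_{ij}d_{ij}^\top$ and $Y_j=\sum_{i>j}D_{ij}$. These deterministic matrices are positive semidefinite and annihilate $h$. We regard them as operators on $h^\perp$, the case $L=1$ being trivial. We have
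$$Q(y_0)^HQ(y_0)=\sum_{(j,i)\in\mathcal J}|\xi_{t_i}|^2D_{ij}.$$
For a unit vector $a\perp h$ and $\alpha=Pa$, Lagrange's identity gives
$$\sum_{j<i}|g_i\alpha_j-g_j\alpha_i|^2=\|g\|^2\|\alpha\|^2-|g^H\alpha|^2=1 .$$
Furthermore, $a^HY_ja\le\|\alpha_jg-g_j\alpha\|^2\le(|\alpha_j|+|g_j|)^2$. Together with (2), this shows that
$$\sum_jY_j=I,\qquad\|Y_j\|\le4\rho,\qquad\|D_{ij}\|\le4\mu_h\rho/N .$$

*Step 1: labels that are never drawn.* Let $W$ be the sum of $|\xi_t|^2$ over these labels. Then $\mathbb EW=(1-1/N)^NN\ge N/4$. By Proposition 3(b), $W\ge N/8$ except with probability $e^{-N/(32\mu_x)}$.

*Step 2: reveal the labels backward.* Put
$$X_j=\mathbf 1[t_j\notin\{t_{j+1},\dots,t_N\}]\,|\xi_{t_j}|^2Y_j .$$
Then $\|X_j\|\le4\mu_x\rho$ and
$$\mathbb E[X_j\mid t_{j+1},\dots,t_N]=\frac1N\sum_{t\notin\{t_{j+1},\dots,t_N\}}|\xi_t|^2\,Y_j\succeq\frac WNY_j .$$
When $W\ge N/8$, these conditional expectations sum to at least $I/8$. By Proposition 3(a), $\sum_jX_j\succeq I/16$ outside a further event of probability at most $Le^{-1/(256\mu_x\rho)}$.

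*Step 3: reveal the labels forward.* Put $X'_i=|\xi_{t_i}|^2D_{ij}$ if $(j,i)\in\mathcal J$ for some $j$, which is then unique, and $X_i'=0$ otherwise. Then $\|X_i'\|\le4\mu_x\mu_h\rho/N$ and
$$\begin{aligned}\sum_i\mathbb E[X'_i\mid t_1,\dots,t_{i-1}]&=\frac1N\sum_{j<i}\mathbf 1[t_j\notin\{t_{j+1},\dots,t_{i-1}\}]\,|\xi_{t_j}|^2D_{ij}\\&\succeq\frac1N\sum_jX_j .\end{aligned}$$
By Step 2 and Proposition 3(a), $\sum_iX'_i\succeq I/(32N)$ outside a further event of probability at most $Le^{-1/(512\mu_x\mu_h\rho)}$. This is (10). Since $\rho\ge1/N$, the last failure bound is the largest of the three. ∎

**Lemma 4:** *If (10) holds and $\sqrt{\mu_h}\,\eta\le s/64$, then Algorithm A produces a good anchor.*

*Proof:* Every $H$ feasible for (P.3) has $\|\psi_i^\top H^{1/2}\|^2\le\mu_h/N$. Since each index lies in at most two pairs,
$$\|Q(w)H^{1/2}\|_F^2\le\frac{\mu_h}N\sum_{(j,i)\in\mathcal J}(|w_i|+|w_j|)^2\le\frac{4\mu_h\eta^2}N .$$
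The matrix $hh^H$ is feasible and $Q(y)h=Q(w)h$. By optimality,
$$\|Q(y_0)\hat H^{1/2}\|_F\le\|Q(w)h\|+\|Q(w)\hat H^{1/2}\|_F\le4\eta\sqrt{\mu_h/N}.$$
Hence (10) gives
$$\mathrm{tr}\big((I-hh^H)\hat H\big)\le512\mu_h\eta^2\le s^2/8 .$$
The leading eigenvalue of $\hat H$ is at least $h^H\hat Hh\ge1/2$, so $vv^H\preceq2\hat H$. Therefore $1-|v^Hh|^2\le s^2/4$. ∎

**Lemma 5:** *Let $g$ be nonnegative, let Assumption 2 or 2′ hold, and let $\Delta\le c$. With probability at least $1-N^{-8}$, Algorithm A⁺ produces a good anchor whenever $\sqrt{\mu_x}\,\eta\le s/64$.*

*Proof:* Put $\kappa=\|\xi\|_1/N$ and $q=\|\xi\|_\infty$. Then $\kappa\ge1/q$ and $q^2\le\min\{\mu_x,\mu_US\}$. Since $g\ge0$ and $P^Hg=h$,
$$P^H|y_0|-\kappa h=\sum_iz_{it_i},\qquad z_{it}=\bar\psi_i\,g_i\,(|\xi_t|-\kappa).$$
Proposition 2 applies with $\sigma^2=\rho$ and $B=q\sqrt{\rho\mu_h/N}$. These satisfy
$$\frac{\sigma^2}{\kappa^2}\le\mu_x\rho\le\frac{\Delta^2}{\ln N},\qquad\frac B\kappa\le\sqrt{\mu_x\rho}\,\sqrt{\frac{\mu_h\mu_US}N}\le\frac{\Delta^2}{\ln N}.$$
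Thus $\|P^H|y_0|-\kappa h\|\le s\kappa/4$, except with probability
$$(L+1)\exp\big(-s^2\ln N/(288\Delta^2)\big)\le N^{-8}.$$
Also $\|P^H(|y|-|y_0|)\|\le\eta\le s\kappa/64$. So $h$ is within $s/2$ of $P^H|y|/\kappa$, which is a multiple of $v$. Hence $1-|v^Hh|^2\le s^2/4$. ∎

### D. Proof of Theorems 2 and 3

**Lemma 6:** *Suppose that the event of Lemma 2 holds, that $C_1\Delta\le\delta/4$, that $1\le R\le81$, and that $v$ is a good anchor. Then all programs in the refinement are feasible, and $\|\hat Z-xh^\top\|_F\le3\eta/\delta$.*

*Proof:* Put $\zeta=v^Hh$, $h_*=h/\zeta$ and $x_*=\zeta x$. Then $x_*h_*^\top=xh^\top$ and $1/2\le|\zeta|^2\le1$. Also $v^Hh_*=1$ and $\|h_*-v\|^2=|\zeta|^{-2}-1\le s^2$. By (2), $h_*\in\mathcal H$ and $x_*\in\mathcal X$.

Write $b_k=x_k-x_*$ and $a_k=h_k-h_*$. We show by induction that
$$b_k\in\mathcal K,\qquad\|b_k\|\le Rr_k,\qquad\|a_k\|\le r_k. \tag{11}$$
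For $k=0$ this holds because $b_0=-x_*$ and $\|a_0\|\le2s$. Assume (11) and $\eta\le\delta Rr_k$.

*Second-order terms.* Let $b\in\mathcal K\cap(\mathcal X-x_*)$ and $a\in\mathcal H-h_*$ have norms at most $2Rr_k\le162$. Then $\|Ub\|_\infty\le82\sqrt{\mu_x}$, $\|Pa\|_\infty\le3\sqrt{\mu_h/N}$ and $\|a\|\le2s$. Lemma 2(b) gives
$$\|\mathcal M(ba^\top)\|\le(28s+2C_1\Delta)Rr_k\le\delta Rr_k. \tag{12}$$

*Feasibility.* We have
$$x_*h_k^\top+x_k(h_*-h_k)^\top=xh^\top-b_ka_k^\top .$$
By (11) and (12), $(x_*,h_*)$ is feasible for (P.4). Hence $\|x_{k+1}\|_1\le\|x_*\|_1$, and so $b_{k+1}\in\mathcal K$. The ball constraints give $\|b_{k+1}\|\le2Rr_k$ and $\|a_{k+1}\|\le2r_k$.

*Contraction.* Let $T=b_{k+1}h_*^\top+x_*a_{k+1}^\top$. The linearized matrices at the feasible points $(x_{k+1},h_{k+1})$ and $(x_*,h_*)$ differ by
$$b_{k+1}h_k^\top+x_ka_{k+1}^\top=T+b_{k+1}a_k^\top+b_ka_{k+1}^\top .$$
The residual constraint and (12) therefore give
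$$\|\mathcal M(T)\|\le2(\eta+\delta Rr_k)+2\delta Rr_k\le6\delta Rr_k .$$
Apply Lemma 2(a) to $T=(b_{k+1}/\zeta)h^\top+x(\zeta a_{k+1})^\top$, for which $r\le4Rr_k$. Since $43\cdot81\le2^{12}$, we obtain
$$\|T\|_F\le43\,\delta Rr_k\le r_k/8 .$$
From $v^Hh_*=1$ and $v^Ha_{k+1}=0$ we get $T\bar v=b_{k+1}$. Hence $\|b_{k+1}\|\le r_k/8$, and
$$\|a_{k+1}\|\le\frac{\|T\|_F+\|b_{k+1}\|\|h_*\|}{\|x_*\|}\le\sqrt2(1+\sqrt2)\frac{r_k}8\le\frac{r_k}2 .$$
This proves (11) for $k+1$.

At termination, $\hat Z-xh^\top=b_kh_k^\top+x_*a_k^\top$ has Frobenius norm at most $3Rr_k<3\eta/\delta$. ∎

*Proof of Theorems 2 and 3:* For a large enough $C$, each of (3) and (5) makes $\Delta$ as small as Lemmas 5 and 6 require. Condition (3) also makes the failure probability in Lemma 3 at most $N^{-8}$.

For Theorem 2 we work on the events of Lemmas 2 and 3, and for Theorem 3 on those of Lemmas 2 and 5. In either case the probability is at least $1-N^{-5}$, and the events do not involve $w$ or $\eta$. Lemma 2(a) with $b=0$ and $a=h$ gives
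$$1/8\le\|y_0\|\le8. \tag{13}$$

If the noise test returns zero, the error is
$$1\le8(\|y\|+\eta)\le16\sqrt\nu\,\eta/c_0 .$$
This is the second bound in (4). It also shows that this case cannot occur when $\sqrt\nu\,\eta<c_0/16$.

Otherwise $\eta\le\sqrt\nu\,\eta\le c_0\|y\|$, and (13) gives $1/9\le\|y\|\le9$. Thus $1\le R\le81$ and $\sqrt\nu\,\eta\le9c_0\le s/64$. The anchor is good by Lemma 4 or Lemma 5, and Lemma 6 bounds the error by $3\eta/\delta$. ∎

### E. Proof of Theorem 4

*Proof:* Let $\Omega$ be the support of $\xi$ and $n=|\Omega|$. A nonzero vector in the range of $P$ lists the values of a polynomial of degree less than $L$ at distinct points. It therefore has at most $L-1$ zero entries.

Each label occurs among the first $\lfloor N/2\rfloor$ draws with probability at least $1-e^{-1/3}>1/4$. By Proposition 3(b), these draws contain at least $n/8$ distinct labels from $\Omega$, except with probability $e^{-n/32}$. Condition on such an outcome of these draws.

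Let $V_i$ be the common kernel of the rows of $Q(y)$ whose two indices are at most $i$. These spaces decrease and contain $h$. There are at least $N/2-L\ge N/4$ indices $i>\lfloor N/2\rfloor$ with $g_i\ne0$. Call such an index *successful* if $\dim V_{i-1}=1$ or $\dim V_i<\dim V_{i-1}$.

Condition on $t_1,\dots,t_{i-1}$ and suppose that $\dim V_{i-1}\ge2$. Choose $a\in V_{i-1}$ that is not a multiple of $h$, and let $\alpha=Pa$. The vector
$$g_i\alpha-\alpha_ig=P(g_ia-\alpha_ih)$$
is nonzero, so it has fewer than $L$ zero entries. Hence at least $n/8-L\ge n/16$ labels in $\Omega$ have a latest occurrence $j<i$ with $g_i\alpha_j-g_j\alpha_i\ne0$. If $t_i$ is one of them, the new row of $Q(y)$ maps $a$ to $\xi_{t_i}(g_i\alpha_j-g_j\alpha_i)\ne0$.

Each such index is thus successful with conditional probability at least $n/(16N)$. The number of successes dominates a binomial variable with mean at least $n/64$. By the Chernoff bound it is at least $n/128\ge L$, except with probability $e^{-n/512}$. The dimension can drop at most $L-1$ times, so in that case $\ker Q(y)=V_N$ is spanned by $h$.

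Now $v=\zeta h$ for some $\zeta\neq0$. The constraints of (P.2) say that $u_{t_i}^\top(\zeta x')=u_{t_i}^\top x$ whenever $g_i\neq0$. These indices form a fixed set of size at least $N/2$. Proposition 5 gives $\zeta x'=x$, except with probability $N^{-6}$.

Finally, (6) and (7) give $n\ge C\ln^2N$. The three failure probabilities therefore add up to at most $N^{-5}$. ∎

### F. Proof of Corollary 1 and Proposition 1

*Proof of Corollary 1:* Apply Hoeffding's inequality and the spherical cap bound to real and imaginary parts. For $u>0$,
$$\mathbb P\big(|u_t^\top x|^2>u\mu_U\|x\|^2\big)\le4e^{-u/4},\qquad\mathbb P\big(N|\psi_i^\top h|^2>u\mu_P\|h\|^2\big)\le4e^{-u/4}.$$
Take $u=C\ln N$ and a union bound over $t$ and $i$. Then (2) holds with probability at least $1-N^{-5}$. The assumed lower bound on $N$ implies (3), and Theorem 2 applies conditionally on $(x,h)$. ∎

*Proof of Proposition 1:* (a) The number of indices with $\xi_{t_i}\ne0$ has mean $\|Ux\|_0\le L/2$. By Markov's inequality it is less than $L$ with probability at least $1/2$. Then some $a\ne0$ satisfies $\psi_i^\top a=0$ at all these indices, and $\mathcal M(x(h+a)^\top)=y_0$.

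(b) Take $Z'=(1+\eta/\|y_0\|)Z$. The observation $y_0$ is within $\eta$ of both $\mathcal M(Z)$ and $\mathcal M(Z')$. By (13), $\|Z'-Z\|_F\ge\eta/8$.

(c) Consider matrices $D$ with $D_{jl}=c_{jl}Z_{jl}$ and real $c_{jl}$. They form a real space of dimension $\|Z\|_0>2N$, while $\mathcal M(D)=0$ amounts to $2N$ real equations. So a nonzero solution $D$ exists. For small real $\varepsilon$, the norm $\|Z+\varepsilon D\|_1$ is affine in $\varepsilon$. One of the feasible matrices $Z\pm\varepsilon D$ thus has $l_1$ norm at most $\|Z\|_1$.

(d) Consider the functions $F_D$ with $\|D\|_F=1$ and $\|D\|_1\le2\sqrt{LS}$. The matrix of the map $D\mapsto F_D$ has entries of squared modulus at most $\mu_0/N$. By Proposition 4, Lemma 1 applies with $\Gamma=C\mu_0LS\ln^2N/N$. Under the hypothesis on $N$ it gives $1\le7\|\mathcal M(D)\|+1/2$, that is, $\|\mathcal M(D)\|\ge1/14$.

If $\hat Z$ solves (P.1), then $\|\hat Z\|_1\le\|Z\|_1$. As $Z$ has at most $LS$ nonzero entries, $\|\hat Z-Z\|_1\le2\sqrt{LS}\|\hat Z-Z\|_F$. Therefore
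$$\|\hat Z-Z\|_F\le14\|\mathcal M(\hat Z-Z)\|\le28\eta. \qquad ∎$$

## V. Conclusions

In the resampling model of [1], [2], the product $LS$ is a limitation of SparseLift. For incoherent graphs and spectrally flat pairs, convex programs recover the input and the filter at the rate $L+S$, up to logarithms. Below the stated noise threshold, their error has the optimal order $\eta$. Without noise, the flatness conditions reduce to a count of nonzero Fourier coefficients, which is sharp up to a constant.

We have not shown that the logarithms or the factor $\mu_x\mu_h$ in (3) are necessary, and we report no numerical experiments. Without replacement, our additive guarantee covers only nonnegative frequency responses. General filters in that model, and graphs with no randomization, are not covered by these results.

## References

[1] J. Du (advisor: L. Yang), "Blind deconvolution on graphs with noisy observations," manuscript, Sun Yat-Sen University.

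[2] S. Segarra, G. Mateos, A. G. Marques, and A. Ribeiro, "Blind identification of graph filters," *IEEE Trans. Signal Process.*, vol. 65, no. 5, 2017.

[3] S. Ling and T. Strohmer, "Self-calibration and biconvex compressive sensing," *Inverse Problems*, vol. 31, no. 11, 2015.

[4] A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," *IEEE Trans. Inf. Theory*, vol. 60, no. 3, 2014.

[5] Y. Xie, M. B. Wakin, and G. Tang, "Simultaneous sparse recovery and blind demodulation," arXiv:1902.05023.

[6] C. Ye and G. Mateos, "Blind deconvolution on graphs: Exact and stable recovery," arXiv:2409.12164.

[7] X. Li, S. Ling, T. Strohmer, and K. Wei, "Rapid, robust, and reliable blind deconvolution via nonconvex optimization," *Appl. Comput. Harmon. Anal.*, vol. 47, no. 3, 2019.

[8] S. Pinilla and K. Egiazarian, "Blind deconvolution via invex optimization," arXiv:2612.49735.

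[9] K. Lee, Y. Li, M. Junge, and Y. Bresler, "Blind recovery of sparse signals from subsampled convolution," *IEEE Trans. Inf. Theory*, vol. 63, no. 2, 2017.

[10] A. Aghasi, A. Ahmed, P. Hand, and B. Joshi, "Bilinear compressed sensing under known signs via convex programming," arXiv:1906.11636.

[11] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, no. 12, 1995.

[12] K. Lee, F. Krahmer, and J. Romberg, "Spectral methods for passive imaging: Nonasymptotic performance and robustness," *SIAM J. Imaging Sci.*, vol. 11, no. 3, 2018.

[13] J. Bourgain, "An improved estimate in the restricted isometry problem," in *Geometric Aspects of Functional Analysis*, Springer, 2014.

[14] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. ACM-SIAM SODA*, 2016.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, 2012.

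[16] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp, "Matrix concentration inequalities via the method of exchangeable pairs," *Ann. Probab.*, vol. 42, no. 3, 2014.

[17] J. A. Tropp, "User-friendly tail bounds for matrix martingales," Caltech ACM Technical Report 2011-01, 2011.

[18] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, vol. 13, no. 2, 1998.

[19] A. Pajor and N. Tomczak-Jaegermann, "Subspaces of small codimension of finite-dimensional Banach spaces," *Proc. Amer. Math. Soc.*, vol. 97, no. 4, 1986.

[20] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, no. 8, 2008.

[21] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
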